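\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Rz}{\mathscr{L}}
\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ques}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[A Matrix Positivstellensatz with rational lifts]
{A Matrix Positivstellensatz with rational lifts:\\
optimal degrees and no convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

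\begin{abstract}
Klep and Nie certified containment between projections of sets defined by
polynomial matrix inequalities by means of lifting polynomials, assuming
linearity or sos-concavity in the lifting variables. If the containment has
margin $\eps$, lifting polynomials may need degree of order $1/\eps$.
We show that, once a common denominator is allowed, the entire certificate
can be taken of degree $O(\log^2(1/\eps))$, for every archimedean quadratic
module. This order is optimal, even for spectrahedrops. We also remove the
convexity assumption, with the same degree bound, which answers a question of
Klep and Nie. If products of constraints are allowed, the archimedean condition
can be replaced by boundedness of the projection. All the certificates are
solutions of semidefinite programs.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in optimization and control ask whether one set lies inside
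another, and the two sets are often available only as projections.
Let $G(x,y)$ and $Q(x,z)$ be real symmetric matrix polynomials of sizes $k$ and
$t$, in the variables $x=(x_1,\dots,x_n)$, $y=(y_1,\dots,y_r)$ and
$z=(z_1,\dots,z_s)$. Put $S_G:=\{(x,y):G(x,y)\succeq0\}$ and
\[
P_G:=\{x:\exists y,\ G(x,y)\succeq0\},\qquad
P_Q:=\{x:\exists z,\ Q(x,z)\succeq0\}.
\]
For linear pencils, these projections are called \emph{spectrahedrops}.
One wants a proof of $P_G\subseteq P_Q$ that semidefinite programming can find.

When $z$ is absent, the basic tool is the matrix Positivstellensatz of Scherer
and Hol \cite{SH}. For linear pencils see \cite{HKM,KTT}, and see \cite{GN,Ke}
when the smaller set is a projection. Klep and Nie \cite{KN} allowed both sets
to be projections. Suppose
\begin{equation}\label{eq:lin}
Q(x,z)=Q_0(x)+z_1Q_1(x)+\cdots+z_sQ_s(x),
\end{equation}
the quadratic module $\QM(G)$ is archimedean, and
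\begin{equation}\label{eq:strict}
\text{for every $x\in P_G$ there is $z$ with $Q(x,z)\succ0$.}
\end{equation}
Their main theorem \cite[Theorem 3.1]{KN} provides \emph{lifting polynomials}
$p_j\in\R[x]$ with
\begin{equation}\label{eq:KN}
Q_0+p_1Q_1+\cdots+p_sQ_s\in\QM_t(G).
\end{equation}
(Polynomial solutions of parametric linear matrix inequalities also appear in
\cite{Bl}.) The proof gives no degree bound. They extended the theorem to $Q$
that is sos-concave in $z$, observed that in general not even a continuous lift
exists, and asked for a certificate in the remaining cases \cite[\S5.2]{KN}.

Later quantitative work concerns the case without $z$. Degree bounds that are
polynomial in the inverse of the positivity margin $\eps$ were proved by Baldi
and Mourrain \cite{BM} for scalars and by Huang \cite{Hu} for matrices.
Zhao and Gan \cite{ZG} found the sharp order $\eps^{-1/2}\log^2(1/\eps)$ for
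scalar Putinar certificates. For scalar nonconcave $Q$, a certificate for
\eqref{eq:strict} can be read off from the Positivstellensatz with universal
quantifiers of Hu, Klep and Nie \cite[Corollary 3.6]{HKN}. It integrates $z$
against a fixed measure, and it can require degree of order $\eps^{-1/2}$
(Example~\ref{ex:HKN}).

\subsection*{Contributions}

Let $0<\eps\le\frac12$. We say that $Q$ has \emph{margin $\eps$ on $P_G$} if its
coefficients are at most $1/\eps$ in absolute value and
\begin{equation}\label{eq:margin}
\text{for every $x\in P_G$ there is $z$ with $|z|\le1/\eps$ and
$Q(x,z)\succeq\eps I$.}
\end{equation}
If $P_G$ is compact, a finite covering shows that \eqref{eq:strict} holds exactly
when $Q$ has some margin. For $Q$ as in \eqref{eq:lin}, we replace
\eqref{eq:KN} by
\begin{equation}\label{eq:cert}
p_0\in1+\QM_1(G),\qquad p_0Q_0+p_1Q_1+\cdots+p_sQ_s\in I+\QM_t(G),
\end{equation}
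where $p_0,\dots,p_s\in\R[x,y]$. The lifts are now the rational functions
$p_j/p_0$, but the condition is still linear in the unknowns.
We prove the following.

\begin{enumerate}[label={\rm(\Roman*)}]
\item If $\QM(G)$ is archimedean, and $Q$ is linear in $z$ and has margin $\eps$,
then \eqref{eq:cert} holds with all polynomials and multipliers of degree
$O(\log^2(1/\eps))$ (Theorem~\ref{thm:lin}). The constant depends only on $G$,
$s$, $t$ and $\deg Q$. In particular, the \L ojasiewicz exponent of $G$ does not
affect the order. The order is optimal, whereas \eqref{eq:KN} can require degree
$\Omega(1/\eps)$ (Example~\ref{ex:sharp}).

\item For arbitrary $Q$, there is a certificate of the same type that is
equivalent to \eqref{eq:strict} and obeys the same degree bound
(Theorem~\ref{thm:nonlin}). No convexity is assumed. It uses moment matrices in
$z$ of an order that is independent of $\eps$, though very large in general.

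\item The bounds in (I) and (II) hold without the archimedean condition if $P_G$
is bounded and products of principal minors of $G$ are admitted as constraints.
For spectrahedrops, the resulting containment test has error at most
$\exp(-c\sqrt D)$ in degree $D$, and this rate is optimal
(Theorem~\ref{thm:drop} and Example~\ref{ex:disc}).
\end{enumerate}

Finding a rational lift of low degree would not suffice for (I). The bounds of
\cite{BM,Hu}, applied to such a lift, only give multipliers of degree at least a
power of $1/\eps$. We therefore construct the lift inside a ring of sequences of
rational functions of controlled degree, and verify it on the real spectrum of
that ring. This produces the lift and the multipliers together.

Several ingredients are borrowed. The products in Lemma~\ref{lem:filter} are
those of Newman \cite{Ne}, and the matrix built from them resembles the
inverse-free spectral projectors of \cite{BDG}. Zhao and Gan \cite[\S5]{ZG} used
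Newman's products to pass from preorderings to quadratic modules;
Lemma~\ref{lem:one} serves the same purpose by a different construction.
Obtaining degree bounds from nonarchimedean real closed fields is a standard
technique \cite{PD}. The duality behind Proposition~\ref{prop:mom}(a) is used for
Hilbert's 17th problem in \cite{GKZ}.

Section~\ref{sec:pre} recalls known results and introduces the ring.
Section~\ref{sec:sel} carries out the constructions in it.
Section~\ref{sec:main} contains the two main theorems and examples.
Spectrahedrops are treated in Section~\ref{sec:drop}, and
Section~\ref{sec:con} ends with open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.
The quadratic module $\QM_t(G)$ consists of the $t\times t$ matrices
\[
V_0^TV_0+\sum_iV_i^TGV_i,
\]
where the $V_i$ are matrices over $\R[x,y]$. We omit $t$ when it is clear.
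The truncation $\QM_t(G)|_D$ is defined by $2\deg V_0\le D$ and
$2\deg V_i+\deg G\le D$. Membership in it is a semidefinite feasibility problem
\cite{SH}. A certificate such as \eqref{eq:cert} has \emph{degree at most $D$} if
all $\deg p_j\le D$ and the memberships hold in these truncations.

As usual, $\QM(G)$ is \emph{archimedean} if $c-|x|^2-|y|^2\in\QM_1(G)$ for some
$c>0$. Then for every polynomial $g$ there is $c>0$ with $c-g\in\QM_1(G)$
\cite[\S5.2]{Ma}. Let $\widehat G$ be the diagonal matrix that lists all products
of distinct principal minors of $G$. Then $S_{\widehat G}=S_G$.

\subsection{Classical results}

We use the transfer principle for real closed fields, Thom's lemma and the
\L ojasiewicz inequality as in \cite{BCR}. A \emph{preordering} of a commutative
ring is a subset that contains the squares and is closed under sums and products.

\begin{theorem}[{\cite[Proposition 4.4.1]{BCR}}]\label{thm:formal}
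Let $\mc T$ be a preordering of a commutative ring $\mc A$, and let $h\in\mc A$.
Suppose $\psi(h)>0$ for every homomorphism $\psi$ from $\mc A$ to a real closed
field that is nonnegative on $\mc T$. Then $\tau h=1+\tau'$ for some
$\tau,\tau'\in\mc T$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.4.2]{LPR}}]\label{thm:LPR}
There is an explicit elementary recursive function $\kappa_0(s,t,d)$ with the
following property. Let $q_1,\dots,q_t\in\R[z_1,\dots,z_s]$ have degree at most
$td$, and put $q_J:=\prod_{j\in J}q_j$. If $q_1>0,\dots,q_t>0$ has no real
solution, then
\[
g^2+\sum_{J\subseteq\{1,\dots,t\}}\sigma_Jq_J=0,
\]
where $g$ is a product of powers of the $q_j$, the $\sigma_J$ are sums of
squares, and all terms have degree at most $2\kappa_0(s,t,d)$.
\end{theorem}

\begin{theorem}[Bernstein \cite{Be}, Newman \cite{Ne}]\label{thm:abs}
Let $D\ge5$. In the uniform norm on $[-1,1]$, the distance from $|x|$ to a
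polynomial of degree at most $D$ is at least $c/D$, for an absolute constant
$c>0$. Its distance to a quotient of two such polynomials is at least
$\frac12\exp(-9\sqrt D)$.
\end{theorem}

\subsection{A ring of sequences}

Let $\mc P$ be the ring of sequences $f=(f_\nu)_{\nu\ge1}$ in $\R[x,y]$ with
$\deg f_\nu=O(\nu^2)$, under termwise operations. The coefficients are not
restricted. Let $\mc P_0$ be the subring of sequences of bounded degree.
It contains $\R[x,y]$, as constant sequences, and it contains the unit
\[
e:=(2^{-\nu})_{\nu\ge1}.
\]
Let $\Sigma\subseteq\mc P$ consist of the sequences whose terms are all sums of
squares. Define
\[
\mc A:=\Big\{\frac f{1+\sigma}:f\in\mc P,\ \sigma\in\Sigma\Big\},\qquad
\mc T:=\Big\{\frac{\sigma'}{1+\sigma}:\sigma,\sigma'\in\Sigma\Big\}.
\]
Then $\mc A$ is a ring of sequences of rational functions, and $\mc T$ is a
preordering of it. Let $\mc M_t(G)$ be the set of all $F/(1+\sigma)$ with
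$\sigma\in\Sigma$ and $F_\nu\in\QM_t(G)|_{O(\nu^2)}$. These sets are closed under
addition and under multiplication by $\mc T$. Moreover,
$V^T\mc M_t(G)V\subseteq\mc M_{t'}(G)$ for $V\in\mc A^{t\times t'}$.

A \emph{point} is a ring homomorphism $\psi:\mc A\to R$ into a real closed field
that is nonnegative on $\mc T$. It makes $R$ an extension of $\R$, so real
semialgebraic sets and maps extend to $R$. When we argue \emph{at a point}, we use
the same letter for an element of $\mc A$ and for its image. Exponents such as
$J,K$ are positive integers and never depend on the point.

\begin{lemma}\label{lem:ring}
\begin{enumerate}[label={\rm(\alph*)}]
\item An element of $\mc A$ that is nonzero at every point is a unit.
If it lies in $\mc T$, so does its inverse.
\item Let $\mc T'\supseteq\mc T$ be a preordering of $\mc A$. If $h>0$ at every
point that is nonnegative on $\mc T'$, then $\sigma h\in1+\mc T'$ for some square
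$\sigma\in\mc A$.
\item If $c=(c_\nu)$ is a sequence in a semialgebraic set $\mc X\subseteq\R^N$,
then $c\in\mc X(R)$ at every point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the element $f$. Theorem~\ref{thm:formal} gives $\tau f^2\in1+\mc T$, and
the elements of $1+\mc T$ are units by construction. Also $f^{-1}=f\,(f^{-1})^2$.

(b) Take $\tau,\tau'\in\mc T'$ with $\tau h=1+\tau'$. Then
\[
\tau^2(1+h)^2\,h=(1+h^2)\,\tau(1+\tau')+2(1+\tau')^2\in1+\mc T'.
\]

(c) Describe $\mc X$ by the signs of finitely many polynomials $g$, and partition
the indices $\nu$ according to the signs of the $g(c_\nu)$. The indicator
sequences of the parts are idempotents with sum $1$, so a given point maps one of
them to $1$. On that part, each $g(c)$ agrees with $0$ or with $\pm u^2$ for a
unit $u$. Hence at the point the $g(c)$ have the same signs as on that part.
\end{proof}

By (c), $0<e\le\frac12$ at every point. So every real constant is bounded by a
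power of $1/e$ that does not depend on the point.

\section{Rational Selections of Low Degree}\label{sec:sel}

This section shows that $\mc A$ is rich enough to separate eigenvalues, to replace
$G\succeq0$ by a single inequality, and to follow any semialgebraic map.
Each statement is proved at all points of $\mc A$, as Lemma~\ref{lem:ring}(b)
requires.

\subsection{Separating eigenvalues}

\begin{lemma}\label{lem:filter}
Let $\Omega\in\mc P_0^{m\times m}$ and $\delta=e^K$. There is a matrix $H=V^TV$,
with $V\in\mc A^{2m\times m}$, such that the following hold at every point.
\begin{enumerate}[label={\rm(\roman*)}]
\item $0\preceq H\preceq I$.
\item If $v\in R^m$, $\Omega v=\omega v$ and $\delta\le\omega\le1/\delta$, then
$v^THv\le\delta^2|v|^2$.
\item If $\xi\in R[\mathrm i]^m$, $\xi^T\Omega=\omega\xi^T$ and $\re\omega\le0$,
then $|\xi^Tu|^2\le2|\xi|^2\,u^THu$ for all $u\in R^m$.
\end{enumerate}
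\end{lemma}

\begin{proof}
Let $\mc U$ be the ring of sequences in $\R[X]$ of degree $O(\nu^2)$. Define
$b^\pm\in\mc U$ by
\[
b_\nu^\pm(X):=\prod_{j=-K\nu}^{K\nu}(2^j\pm X)^{K\nu}.
\]
Since $\Omega$ has bounded degree, $B_\pm:=b^\pm(\Omega)$ has entries in $\mc P$.
The polynomials $b^+_\nu$ and $b^-_\nu$ are coprime, so
\begin{equation}\label{eq:bez}
b^+g^++b^-g^-=1\quad\text{for some }g^\pm\in\mc U.
\end{equation}
Hence $[B_+\ B_-]$ has a right inverse over $\mc P$, and
$\Gamma:=B_+B_+^T+B_-B_-^T$ is positive definite at every point.
By Lemma~\ref{lem:ring}(a), $\Gamma$ is invertible over $\mc A$. Put
\[
V:=[B_+\ B_-]^T\,\Gamma^{-1}B_-,\qquad H:=V^TV=B_-^T\Gamma^{-1}B_-.
\]
From $B_\pm B_\pm^T\preceq\Gamma$ we get $B_\pm^T\Gamma^{-1}B_\pm\preceq I$.
This proves (i).

Let $\chi\in\mc P_0[X]$ be the monic characteristic polynomial of $\Omega$.
For $f\in\mc U$, let $\tilde f$ be the termwise remainder of $f$ modulo $\chi$.
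Each step of the division raises the degree in $(x,y)$ by a bounded amount, so
$\tilde f\in\mc P[X]$. Fix a point and an eigenvalue $\omega\in R[\mathrm i]$ of
$\Omega$ there. The map $f\mapsto\tilde f(\omega)$ is a ring homomorphism
$\mc U\to R[\mathrm i]$ that sends $X$ to $\omega$. Let $\beta_\pm$ be the image of
$b^\pm$. By \eqref{eq:bez}, $\beta_+$ and $\beta_-$ are not both zero.
By the Cayley--Hamilton theorem $B_\pm=\tilde b^\pm(\Omega)$, so $B_\pm$ acts as
the scalar $\beta_\pm$ on the left and right eigenvectors for $\omega$.

(ii) A real number $\lambda\in[\delta_\nu,1/\delta_\nu]$ lies in $[2^j,2^{j+1}]$
for some $|j|\le K\nu$. For this $j$ we have
$|2^j-\lambda|/(2^j+\lambda)\le\frac13$, and for the other $j$ the ratio is at
most $1$. Thus $|b^-_\nu(\lambda)|\le\delta_\nu b^+_\nu(\lambda)$.
By Luk\'acs' theorem \cite[Theorem 1.21.1]{Sz}, a polynomial of degree $2l$ that
is nonnegative on $[\lambda_1,\lambda_2]$ equals
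$f^2+(X-\lambda_1)(\lambda_2-X)g^2$ with $\deg f,\deg g\le l$. Therefore
\[
\delta^2(b^+)^2-(b^-)^2=f^2+(X-\delta)(\delta^{-1}-X)g^2
\quad\text{with }f,g\in\mc U.
\]
For $\omega\in[\delta,1/\delta]$, the homomorphism takes values in $R$ and gives
$|\beta_-|\le\delta|\beta_+|$. So $\beta_+\ne0$ and
$B_-v=(\beta_-/\beta_+)B_+v$. It follows that
$v^THv\le\delta^2\,v^TB_+^T\Gamma^{-1}B_+v\le\delta^2|v|^2$.

(iii) Write $b_\nu^\pm=\prod_l(\rho_l\pm X)$ and put
$c_l:=\sqrt{2\rho_l}\prod_{j<l}(\rho_j+X)\prod_{j>l}(\rho_j-X)$. Since
$(\rho+X)(\rho+X')-(\rho-X)(\rho-X')=2\rho(X+X')$, telescoping gives
\[
b_\nu^+(X)b_\nu^+(X')-b_\nu^-(X)b_\nu^-(X')=(X+X')\sum_lc_l(X)c_l(X').
\]
The number of summands grows with $\nu$, so we collect them in a Gram matrix.
Let $\vec c_l\in\R[x,y]^m$ be the coefficient vector of $c_l$ modulo $\chi_\nu$,
and let $Z_\nu:=\sum_l\vec c_l\,\vec c_l^{\;T}$. Then $Z\in\mc P^{m\times m}$.
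By the Cauchy--Binet formula its principal minors lie in $\Sigma$, so
$Z\succeq0$ at every point. With $[X]:=(1,X,\dots,X^{m-1})^T$, we have
\[
\tilde b^+(X)\tilde b^+(X')-\tilde b^-(X)\tilde b^-(X')
\equiv(X+X')\,[X]^TZ[X']\pmod{\chi(X),\chi(X')}
\]
in $\mc P[X,X']$, because the remainder of the difference vanishes for each
$\nu$. Evaluation at $(\omega,\bar\omega)$ yields
\[
|\beta_+|^2-|\beta_-|^2=2\re\omega\cdot[\omega]^TZ[\bar\omega]\le0.
\]
In particular $\beta_-\neq0$. By the Cauchy--Schwarz inequality,
\[
|\beta_-|^2|\xi^Tu|^2=|\xi^TB_-u|^2\le(\xi^T\Gamma\bar\xi)(u^THu)
=(|\beta_+|^2+|\beta_-|^2)\,|\xi|^2\,u^THu.
\]
Dividing by $|\beta_-|^2$ proves (iii).
\end{proof}

\subsection{A preordering inside the quadratic module}

Lemma~\ref{lem:ring}(b) needs a preordering, and $\mc M_1(G)$ need not be one.
However, a quadratic module with a single generator is a preordering, and a single
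generator turns out to be enough.

\begin{lemma}\label{lem:one}
Suppose $\QM(G)$ is archimedean. For every $K$ there is a preordering $\mc T'$
with $\mc T\subseteq\mc T'\subseteq\mc M_1(G)$ such that, at every point that is
nonnegative on $\mc T'$, some $x'\in P_G(R)$ satisfies $|x-x'|\le e^K$.
For arbitrary $G$, the same holds with $\mc M_1(\widehat G)$ in place of
$\mc M_1(G)$.
\end{lemma}

\begin{proof}
For the last assertion, let $\mc T'$ be generated by $\mc T$ and the principal
minors of $G$, and take $x'=x$.

In the archimedean case, choose $c>0$ with
$g:=c-|x|^2-|y|^2-\|G\|^2\in\QM_1(G)$. Apply Lemma~\ref{lem:filter} to $\Omega=G$
and $\delta=e^{K'}$, and put
\[
\gamma:=\tr(VGV^T)+\delta g\in\mc M_1(G),\qquad \mc T':=\mc T+\gamma\mc T.
\]
At a point, let $v_1,\dots,v_k$ be orthonormal eigenvectors of $G$, with
eigenvalues $\lambda_i$, and let $h_i:=v_i^THv_i\in[0,1]$. Then
$\tr(VGV^T)=\sum_i\lambda_ih_i$. If $\lambda_i\ge0$, then
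$\lambda_ih_i\le\delta(1+\lambda_i^2)$. This follows from (ii) when
$\lambda_i\in[\delta,1/\delta]$, and from $h_i\le1$ otherwise.
If $\lambda_i<0$, then $h_i\ge\frac12$ by (iii). With
$\lambda_-:=\max\{0,-\lambda_{\min}(G)\}$, we obtain
\[
\gamma\le\delta\,(k+c-|x|^2-|y|^2)-\tfrac12\lambda_-.
\]
So $\gamma\ge0$ forces $|x|^2+|y|^2\le k+c$ and $\lambda_-\le2(k+c)\delta$.

If $S_G\ne\emptyset$, the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}
gives an integer $l\ge1$ and a constant $c'$ with
$\operatorname{dist}((x,y),S_G)^l\le c'\lambda_-$ on this ball. The inequality
transfers to $R$, and the claim follows for large $K'$. If $S_G=\emptyset$, then
$\lambda_-$ has a positive real lower bound on the ball, and for large $K'$ no
point satisfies $\gamma\ge0$.
\end{proof}

\subsection{Following a semialgebraic map}

Thom's lemma tells real roots apart by the signs of derivatives. We need a version
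that also covers nonreal roots.

\begin{lemma}\label{lem:thom}
For every $m$ there is an integer $l_m$ with the following property. Let $R$ be
real closed. Let $P\in R[X]$ have degree $m$ and share no root with any of
$P',\dots,P^{(m)}$. If $z_0\in R$ and $z_1\in R[\mathrm i]$ are distinct roots of
$P$, then one of the polynomials
\begin{equation}\label{eq:W}
W=(\pm P^{(j)})^l,\qquad1\le j\le m,\quad1\le l\le l_m,
\end{equation}
satisfies $W(z_0)>0\ge\re W(z_1)$.
\end{lemma}

\begin{proof}
By transfer it suffices to treat $R=\R$. If $z_1$ is real, some $P^{(j)}$ has
opposite signs at $z_0$ and $z_1$, by Thom's lemma \cite[Proposition 2.5.4]{BCR}.
Then $l=1$ works.

Let $z_1$ be nonreal. On the space of real polynomials $F$ of degree at most $m$
with $F(\mathrm i)=0$, the function
$\max_{1\le j\le m}|\im F^{(j)}(\mathrm i)|$ is a norm. Indeed, a nonzero $F$ has
degree at least $2$, and its derivative of degree one is nonreal at $\mathrm i$.
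So there is $c>0$, depending only on $m$, such that this norm is at least
$c\max_j|F^{(j)}(\mathrm i)|$. Taking $F(X)=P(\re z_1+X\im z_1)$, we find $j$ with
\[
|\im P^{(j)}(z_1)|\ge c\,|P^{(j)}(z_1)|>0.
\]
Choose the sign so that $\pm P^{(j)}(z_0)>0$. Then
$\theta:=|\arg(\pm P^{(j)}(z_1))|$ lies in $[c,\pi]$. The least $l$ with
$l\theta\ge\pi/2$ satisfies $l\theta\le\pi$ and $l\le\lceil\pi/(2c)\rceil$.
\end{proof}

\begin{prop}\label{prop:sel}
Let $\phi:\R^N\to\R^{N'}$ be a semialgebraic map, not necessarily continuous.
There is an integer $M$, depending only on $\phi$, with the following property.
For all $a\in\mc P_0^N$ and $K\ge1$, there are
$\zeta^1,\dots,\zeta^M\in\mc A^{N'}$ such that, at every point with
$|a|\le e^{-K}$, some $a'\in R^N$ and some $i$ satisfy
\[
|a'-a|\le e^K,\qquad|\zeta^i-\phi(a')|\le e^K.
\]
\end{prop}

\begin{proof}
\emph{Step 1: reduction to roots.}
Write $\mathtt a$ for the coordinates of $\R^N$. The graph of each component
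$\phi_j$ has empty interior. So there is a nonzero $F\in\R[\mathtt a,X]$ that
vanishes on all these graphs. Let $F_1$ be an irreducible factor of $F$ of degree
$m\ge1$ in $X$, with leading coefficient $q(\mathtt a)$. Then
$P:=q^{m-1}F_1(\mathtt a,X/q)$ is a polynomial that is monic in $X$ and
irreducible over $\R(\mathtt a)$. Hence the resultants $\Res_X(P,P^{(j)})$,
$1\le j\le m$, are nonzero.

Let $\Delta\in\R[\mathtt a]$ be the product of all these resultants and leading
coefficients, over all $F_1$, and of the irreducible factors of $F$ that do not
involve $X$. If $\Delta(a')\ne0$, then each $\phi_j(a')$ equals $z_0/q(a')$ for one
of the pairs $(P,q)$ and a root $z_0\in R$ of $P(a',X)$.

\emph{Step 2: moving away from $\Delta=0$.}
Let $d_0=\deg\Delta$. Consider the finitely many elements
\[
a'=a+\eta g\in\mc P_0^N,\qquad g\in\{0,\dots,d_0\}^N,
\]
where $\eta$ is a power of $e$ such that always $\eta|g|\le e^K$. Let
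$c\,\mathtt a^\alpha$ be a nonzero term of $\Delta$ of degree $d_0$. The finite
difference of $\Delta$ of order $\alpha$ and step $\eta$ is the constant
$\alpha!\,c\,\eta^{d_0}$. So at each point, one of the $a'$ satisfies
$|\Delta(a')|\ge|c|(\eta/2)^{d_0}$. Hence there is $K_1$ such that, at every point
with $|a|\le e^{-K}$, one of the $a'$ satisfies
\begin{equation}\label{eq:gen}
|a'|\le e^{-K_1},\qquad|\Delta(a')|\ge e^{K_1}.
\end{equation}

\emph{Step 3: isolating a root.}
Fix one $a'$ and one pair $(P,q)$, and substitute $a'$ for $\mathtt a$.
Let $\mc W$ be the list of the $w:=2ml_m$ polynomials \eqref{eq:W}. Let
$\Theta\in\mc P_0^{m\times m}$ be the companion matrix of $P$. At a point
satisfying \eqref{eq:gen}, $P$ has distinct roots
$z_0,\dots,z_{m-1}\in R[\mathrm i]$. The columns
$[z_i]=(1,z_i,\dots,z_i^{m-1})^T$ of the Vandermonde matrix $\mc V$ are the
eigenvectors of $\Theta$. There is $\Lambda=e^{-J}$ such that, at all such points,
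\begin{equation}\label{eq:Lam}
\|\Theta\|,\ |z_i|,\ |q|^{\pm1},\ |W(z_i)|^{\pm1},\ \|\mc V^{\pm1}\|\le\Lambda
\qquad(W\in\mc W).
\end{equation}
Indeed, by Cauchy's bound the roots are bounded by a power of $1/e$, and so is
every fixed polynomial in $a'$ and the roots. The product $\Delta(a')$ is bounded
below by a power of $e$, so the same holds for each of its factors. It remains to
use $\Res(P,P^{(j)})=\prod_iP^{(j)}(z_i)$ and $|\det\mc V|^2=|\Res(P,P')|$.

Let $\delta=e^{K_2}$ with $K_2\ge J$. Let $H_W$ be the matrix of
Lemma~\ref{lem:filter} for $\Omega=W(\Theta)$ and this $\delta$. For
$S\subseteq\mc W$, put
\[
H_S:=\sum_{W\in S}H_W,\qquad Y_S:=\delta(\delta I+H_S)^{-1},\qquad
\zeta_S:=\frac{q\,\tr(\Theta Y_S)}{q^2+\delta}.
\]
These are defined over $\mc A$, by Lemma~\ref{lem:ring}(a).

Consider a point satisfying \eqref{eq:gen} and a root of $P$ in $R$, which we
label $z_0$. Let $v:=[z_0]/|[z_0]|$ and $S:=\{W:W(z_0)>0\}$. By \eqref{eq:Lam} and
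Lemma~\ref{lem:filter}(ii), $v^TH_Sv\le w\delta^2$. The Cauchy--Schwarz inequality
then gives
\begin{equation}\label{eq:low}
\tr Y_S\ge v^TY_Sv\ge\frac{\delta}{\delta+w\delta^2}\ge1-w\delta.
\end{equation}
The rows $\xi_i^T$ of $\mc V^{-1}$ are left eigenvectors of $W(\Theta)$, with
eigenvalues $W(z_i)$. By Lemmas~\ref{lem:thom} and \ref{lem:filter}(iii), we have
$|\xi_i^Tu|^2\le2|\xi_i|^2u^TH_Su$ for all $i\ne0$ and $u\in R^m$. Since
$u=\sum_i(\xi_i^Tu)[z_i]$, the squared distance from $u$ to the line through $v$
satisfies
\[
u^T(I-vv^T)u\le\Big|\sum_{i\ne0}(\xi_i^Tu)[z_i]\Big|^2\le2\Lambda^4\,u^TH_Su.
\]
Thus $\delta I+H_S\succeq\delta vv^T+(2\Lambda^4)^{-1}(I-vv^T)$. Inverting, we see
that $vv^T+2\Lambda^4\delta I-Y_S$ is positive semidefinite. By \eqref{eq:low} its
trace, and hence its norm, is at most $(2m\Lambda^4+w)\delta$. Therefore
\[
\|Y_S-vv^T\|\le(4m\Lambda^4+w)\delta.
\]
We also have $\tr(\Theta vv^T)=z_0$, $|q/(q^2+\delta)|\le\Lambda$ and
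$|q/(q^2+\delta)-1/q|\le\Lambda^3\delta$. Consequently
\[
|\zeta_S-z_0/q|\le\big(\Lambda^2(4m\Lambda^4+w)+\Lambda^4\big)\,\delta.
\]
As $\Lambda$ does not depend on $K_2$, this is at most $e^K/N'$ for large $K_2$.

Finally, let $\zeta^1,\dots,\zeta^M$ list all $N'$-tuples of elements $\zeta_S$,
where $a'$, $(P,q)$ and $S$ range over all choices. The number of choices depends
only on $\phi$.
\end{proof}

\section{A Lifted Matrix Positivstellensatz with a Denominator}\label{sec:main}

We now prove the main results. The linear case comes first, since the general case
will be reduced to it.

\subsection{Linear dependence on $z$}

Let $Q$ be as in \eqref{eq:lin}, and suppose \eqref{eq:cert} holds.
At $(x,y)\in S_G$ we have $p_0\ge1$, and $z_j=p_j/p_0$ gives
$Q(x,z)\succeq I/p_0\succ0$. So \eqref{eq:cert} implies \eqref{eq:strict}, and in
particular $P_G\subseteq P_Q$. Here is the quantitative converse.

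\begin{theorem}\label{thm:lin}
Let $\QM(G)$ be archimedean, and let $s,t,d$ be given. There is a constant
$C=C(G,s,t,d)$ such that every $Q$ of the form \eqref{eq:lin}, of degree at most
$d$ and with margin $\eps$ on $P_G$, has a certificate \eqref{eq:cert} of degree
at most
\[
C\log^2(1/\eps).
\]
If $P_G$ is only assumed to be bounded, the same holds with $\QM(\widehat G)$ in
place of $\QM(G)$.
\end{theorem}

\begin{proof}
In both cases $P_G$ is bounded. Write $\mc M$ for $\mc M_{t+1}(G)$ or
$\mc M_{t+1}(\widehat G)$, respectively.

Identify $\R^N$ isometrically with the space of tuples $a=(A_0,\dots,A_s)$ of
symmetric matrices of size $t+1$, and write $a(w):=\sum_jw_jA_j$.
If $a(w)\succeq I$ is solvable, let $w$ be its solution of least norm, and put
$\phi(a):=\big(w,(a(w)-I)^{1/2}\big)$. Otherwise put $\phi(a):=0$. The map $\phi$
is semialgebraic. Let $M$ be the integer given by Proposition~\ref{prop:sel}, and
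let $\mu:=1/(4M)$.

Take any sequence $(Q^{(\nu)})$ of matrix polynomials as in the statement, where
$Q^{(\nu)}$ has margin $2^{-\nu}$. We show that they have certificates of degree
$O(\nu^2)$. The sequence defines an element
\[
a:=\big(\diag(1,Q_0),\diag(0,Q_1),\dots,\diag(0,Q_s)\big)\in\mc P_0^N.
\]
For an integer $K$ to be chosen, take $\mc T'$ from Lemma~\ref{lem:one} and
$\zeta^i=(w^i,U_i)$ from Proposition~\ref{prop:sel}. Put
\[
E_i:=a(w^i)-I-U_i^TU_i,\qquad f_i:=\|E_i\|^2\in\mc T.
\]

\emph{Step 1: for large $K$, at every point that is nonnegative on $\mc T'$, some
$f_i$ is at most $\mu$.}
Having margin $\eps$ is a semialgebraic condition on $\eps$ and the coefficients
of $Q$. By Lemma~\ref{lem:ring}(c), at the point the coefficient sequences define
a matrix polynomial over $R$ that has margin $e$ on $P_G(R)$. Choose
$x'\in P_G(R)$ with $|x-x'|\le e^K$. Let $a''$ be the tuple obtained from this
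matrix polynomial at $x'$ instead of $x$. Since $P_G$ is bounded, there is $J$,
independent of $K$, with
\[
|a|\le e^{-J},\qquad|a-a''|\le e^{K-J}.
\]
Take $z$ as in \eqref{eq:margin} for $x'$, and let $w^0:=2e^{-1}(1,z)$. Then
$a''(w^0)\succeq2I$ and $|w^0|\le e^{-4}$.

For $K\ge J$, Proposition~\ref{prop:sel} gives $a'$ within $e^K$ of $a$, and an
index $i$ such that $(w^i,U_i)$ is within $e^K$ of $(w',U'):=\phi(a')$.
For large $K$ we have $a'(w^0)\succeq I$. By the definition of $\phi$, it follows
that $|w'|\le e^{-4}$ and $a'(w')=I+U'^TU'$. Thus $a'$, $w'$ and $U'$ are bounded
by a power of $1/e$ that is independent of $K$. Since
\[
E_i=\big(a(w^i)-a'(w')\big)-\big(U_i^TU_i-U'^TU'\big),
\]
we get $\|E_i\|\le e^{K-J'}$, with $J'$ independent of $K$. This proves Step 1.
Fix such a $K$.

\emph{Step 2: averaging the candidates.}
By Lemma~\ref{lem:ring}(a), $\theta_i:=(\mu+f_i)^{-1}\in\mc T$. Put
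\[
w:=\sum_{i=1}^M\theta_iw^i,\qquad h:=\frac12\sum_{i=1}^M\theta_i(1-f_i).
\]
We have the identity
\[
a(w^i)-\tfrac12(1-f_i)I=U_i^TU_i+\tfrac12(I+E_i)^2+\tfrac12(f_iI-E_i^2).
\]
The matrix $f_iI-E_i^2$ is the sum of $|u|^2I-uu^T$ over the columns $u$ of $E_i$.
By Lagrange's identity it has the form $V^TV$ over $\mc A$. Hence
\begin{equation}\label{eq:avg}
a(w)-hI\in\mc M.
\end{equation}
At every point $\theta_i(1-f_i)\ge-1$, and if $f_i\le\mu$, then
$\theta_i(1-f_i)\ge(1-\mu)/(2\mu)\ge M$. By Step 1, $h>0$ at every point that is
nonnegative on $\mc T'$. Lemma~\ref{lem:ring}(b) gives a square $\sigma$ with
$\sigma h\in1+\mc T'$. Together with \eqref{eq:avg}, this yields
$a(\sigma w)\in I+\mc M$.

Multiply by an element of $1+\Sigma$ that clears the denominators on both sides.
We obtain $p\in\mc P^{s+1}$ such that the $\nu$th term of $a(p)-I$ lies in the
quadratic module truncated at degree $O(\nu^2)$. Its two diagonal blocks give
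\eqref{eq:cert} for $Q^{(\nu)}$.

\emph{Step 3: uniformity.}
Let $D(Q)\le\infty$ be the least degree of a certificate for $Q$. Let $D_\nu$ be
its supremum over all $Q$ as in the statement with margin $2^{-\nu}$. This class
contains $Q=I$ and grows with $\nu$. Choose $Q^{(\nu)}$ in it with
$D(Q^{(\nu)})\ge\min\{D_\nu,\nu^3\}$. By Step 2, there is $C_1$ with
$\min\{D_\nu,\nu^3\}\le C_1\nu^2$ for all $\nu$. So $D_\nu\le C_1\nu^2$ for
$\nu>C_1$. As $D_\nu$ is nondecreasing, this holds for all $\nu$ with a larger
constant. Now take $\nu=\lceil\log_2(1/\eps)\rceil$.
\end{proof}

The vector $w$ in this proof is built from $a$ alone, and $p$ is a scalar multiple
of it. So the lifts $p_j/p_0$ constructed here depend only on $x$.

\subsection{Arbitrary dependence on $z$}

Now let $Q(x,z)$ be any symmetric matrix polynomial of degree at most $d$.
As in \cite[\S3.2]{KN}, we replace each monomial $z^\alpha$ by a new unknown
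$w_\alpha$. Concavity is what makes this substitution sound in \cite{KN}.
Here it is made sound by positive definite localizing matrices of a fixed order.

Let $q_1,\dots,q_t$ be the leading principal minors of $Q$, and let
$q_J:=\prod_{j\in J}q_j$. Let $[z]_\kappa$ be the vector of monomials of degree at
most $\kappa$. For $w=(w_\alpha)_{|\alpha|\le2\kappa+t^2d}$, let $\Rz_w$ be the
$\R[x]$-linear map $z^\alpha\mapsto w_\alpha$, applied entrywise to matrices.
Define the block diagonal matrix
\[
L_\kappa(x,w):=\Rz_w(Q)\ \oplus\bigoplus_{J\subseteq\{1,\dots,t\}}
\Rz_w\big(q_J\,[z]_\kappa[z]_\kappa^T\big).
\]
It is linear and homogeneous in $w$. The certificate we propose is
\begin{equation}\label{eq:cert2}
L_\kappa(x,p)\in I+\QM(G),\qquad p=(p_\alpha),\quad p_\alpha\in\R[x,y].
\end{equation}
In each degree, this is a semidefinite feasibility problem.

\begin{prop}\label{prop:mom}
\begin{enumerate}[label={\rm(\alph*)}]
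\item Let $\kappa\ge\kappa_0(s,t,d)$ and $x\in\R^n$. If $L_\kappa(x,w)\succ0$ for
some $w$, then $Q(x,z)\succ0$ for some $z$.
\item Let $P_G$ be bounded and let $\kappa$ be arbitrary. There is
$c=c(G,s,t,d,\kappa)$ such that, if $Q$ has margin $\eps$ on $P_G$, then
$L_\kappa|_{w_0=1}$ has margin $\eps^c$ on $P_G$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Suppose there is no such $z$. By Sylvester's criterion, the polynomials
$q_j(x,\cdot)$ are nowhere simultaneously positive. Take the identity
$g^2+\sum_J\sigma_Jq_J=0$ of Theorem~\ref{thm:LPR}. All blocks of $L_\kappa(x,w)$
are positive definite, so no $q_j(x,\cdot)$ is the zero polynomial. Hence $g\ne0$,
$\deg g\le\kappa$ and $\deg\sigma_J\le2\kappa$. Thus $\Rz_w(g^2)>0$ and
$\Rz_w(\sigma_Jq_J)\ge0$ for all $J$, which contradicts the identity.

(b) The positive constants $c_i$ below depend only on $G,s,t,d,\kappa$.
Let $x\in P_G$, and take $z^*$ as in \eqref{eq:margin}. There is $c_1$ such that
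$Q(x,\cdot)\succeq\frac\eps2I$ on the cube $z^*+[-\eta,\eta]^s$, where
$\eta=\eps^{c_1}$. On this cube $q_J\ge(\eps/2)^{t^2}$. Let $w$ be the moments of
the uniform probability measure on the cube. Then $w_0=1$ and
$\Rz_w(Q)\succeq\frac\eps2I$.

For $g\in\R[z]$ of degree at most $\kappa$, put $g^*(u):=g(z^*+\eta u)$. Writing
$|g|$ for the norm of the coefficient vector, we have
$\Rz_w(g^2)\ge c_2|g^*|^2$ by equivalence of norms. We also have
$|g^*|\ge\eps^{c_3}|g|$, since $g(z)=g^*((z-z^*)/\eta)$. Hence
$L_\kappa(x,w)\succeq\eps^{c_4}I$. Finally, $|w|$ and the coefficients of
$L_\kappa$ are at most $\eps^{-c_5}$.
\end{proof}

\begin{theorem}\label{thm:nonlin}
Let $\QM(G)$ be archimedean. Let $Q(x,z)$ be any symmetric $t\times t$ matrix
polynomial of degree at most $d$, and let $\kappa\ge\kappa_0(s,t,d)$.
The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every $x\in P_G$ there is $z$ with $Q(x,z)\succ0$.
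\item A certificate \eqref{eq:cert2} exists.
\item A certificate \eqref{eq:cert2} exists with all $p_\alpha\in\R[x]$ and with
$p_0$ constant.
\end{enumerate}
If $Q$ has margin $\eps$ on $P_G$, then {\rm(ii)} holds in degree at most
$C\log^2(1/\eps)$, where $C=C(G,s,t,d,\kappa)$. If $P_G$ is only assumed to be
bounded, this bound and the implication {\rm(ii)}$\Rightarrow${\rm(i)} hold with
$\QM(\widehat G)$ in place of $\QM(G)$.
\end{theorem}

\begin{proof}
The implication (iii)$\Rightarrow$(ii) is trivial. For (ii)$\Rightarrow$(i),
evaluate \eqref{eq:cert2} on $S_G$ and use Proposition~\ref{prop:mom}(a).

Assume (i). By compactness, $Q$ has some margin $\eps$. So $L_\kappa|_{w_0=1}$ has
margin $\eps^c$, by Proposition~\ref{prop:mom}(b). Apply the theorem of Klep and
Nie, \eqref{eq:KN}, to $L_\kappa|_{w_0=1}-\frac12\eps^cI$, and divide by
$\frac12\eps^c$. This gives (iii).

The degree bound, in both settings, is Theorem~\ref{thm:lin} applied to
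$L_\kappa|_{w_0=1}$.
\end{proof}

\begin{remark}\label{rem:small}
The condition $\kappa\ge\kappa_0$ is used only for (ii)$\Rightarrow$(i).
In two cases it suffices to take $2\kappa\ge d$ and to keep only the blocks
$\Rz_w(Q)$ and $\Rz_w([z]_\kappa[z]_\kappa^T)$. The first is when $Q$ is
sos-concave in $z$. Then $Q(x,\Rz_w(z)/w_0)\succeq\Rz_w(Q)/w_0$ by
\cite[Theorem 2.6]{La}, as in \cite[Proposition 3.2]{KN}. The second is $s=t=1$.
There, if $Q(x,\cdot)\le0$ on $\R$, then $-Q(x,\cdot)$ is a sum of squares, and so
$\Rz_w(Q)\le0$.
\end{remark}

\subsection{Some examples}

The first example shows that the degree bounds are optimal and that they fail
without the denominator.

\begin{exm}\label{ex:sharp}
Let $n=1$, $r=0$, $G=1-x^2$ and
\[
Q=\diag(z_1-x,\ z_1+x,\ xz_2-z_1,\ 1-z_2,\ 1+z_2)+\eps I.
\]
The choice $z=(|x|,\operatorname{sign}x)$ shows that $Q$ has margin $\eps$.
Conversely, if $|x|\le1$ and $Q(x,z)\succeq0$, then
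\[
|x|-\eps\le z_1\le(1+\eps)|x|+\eps\le|x|+2\eps.
\]
So in any certificate \eqref{eq:cert}, the function $p_1/p_0$ is within $2\eps$ of
$|x|$ on $[-1,1]$. By Theorem~\ref{thm:abs}, for small $\eps$ its degree is at
least
\[
\tfrac1{81}\log^2\big(1/(4\eps)\big).
\]
The same holds for \eqref{eq:cert2}, which contains \eqref{eq:cert} as a principal
submatrix when $Q$ is linear in $z$. For the polynomial certificate \eqref{eq:KN},
Theorem~\ref{thm:abs} gives the lower bound $c/(2\eps)$.
\end{exm}

\begin{exm}\label{ex:HKN}
For scalar $Q$, the certificate obtained from \cite{HKN} is
$\int\tau(x,z)Q(x,z)\,d\mu(z)\in1+\QM_1(G)$, where $\tau$ is a sum of squares and
$\mu$ is a fixed measure. Take $G=1-x^2$ and $Q=\eps-(z-x)^2$, which has margin
$\eps$. If $\deg_z\tau\le2D$, Gaussian quadrature with at most $D+2$ nodes
computes the integral exactly for all $x$. Then every $x\in[-1,1]$ must lie within
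$\sqrt\eps$ of a node. Hence $D+2\ge\eps^{-1/2}$, whatever $\mu$ is.
\end{exm}

\begin{exm}
Let $G=1-x^2$ and $Q=\frac14+xz-4(z^2-1)^2$. The inequality $Q\ge0$ forces $z>0$
at $x=1$ and $z<0$ at $x=-1$, and it never holds at $z=0$. So there is no
continuous lift. Define $p_\alpha$, of degree at most one in $x$, by
\[
\Rz_p(f):=(9+8x)f(1)+(9-8x)f(-1)+f(0).
\]
Then $\Rz_p(Q)=\frac34+16x^2$, and
\[
\Rz_p([z]_2[z]_2^T)=M_0+8(1+x)[1]_2[1]_2^T+8(1-x)[-1]_2[-1]_2^T
\]
with a constant matrix $M_0\succ0$. Since $2(1\pm x)=(1\pm x)^2+G$, a large
multiple of $p$ is a certificate in the reduced form of Remark~\ref{rem:small}.
\end{exm}

\begin{exm}
Let $G=\diag(g,\,2-x^2)$ with $g=y^2(1-x^2)-1$, and let $Q=\lambda-x^2$ with
$1<\lambda<2$. Klep and Nie \cite[\S3.3]{KN} use these data to show that
\eqref{eq:KN} can fail when $P_G$ is bounded but $\QM(G)$ is not archimedean.
The certificate \eqref{eq:cert} holds with $p_0=y^2$:
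\[
y^2=1+g+x^2y^2,\qquad y^2Q=1+g+(\lambda-1)y^2.
\]
\end{exm}

\section{Containment of Spectrahedrops}\label{sec:drop}

Let $A(x,y)$ and $B(x,z)$ be linear pencils. If $P_A\subseteq P_B$ and the
boundaries touch, there may be no margin. One then certifies $P_A\subseteq
P_{B+\eps I}$ for small $\eps$. The next theorem shows that degree $D$ reaches
$\eps=\exp(-c\sqrt D)$ for large $D$, with no regularity assumption on the pencils.

\begin{theorem}\label{thm:drop}
Let $S_A$ be bounded. If $P_A\subseteq P_B$, there is $C=C(A,B)$ such that, for all
$0<\eps\le\frac12$, the certificate \eqref{eq:cert} for $G=A$ and $Q=B+\eps I$
exists in degree at most $C\log^2(1/\eps)$. Conversely, if $S_B$ is nonempty and
bounded and such certificates exist for all $\eps$, then $P_A\subseteq P_B$.
If only $P_A$ is assumed to be bounded, both statements hold with $G=\widehat A$.
\end{theorem}

\begin{proof}
If $S_A$ is bounded, then $\QM(A)$ is archimedean \cite{KS}. By
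Theorem~\ref{thm:lin}, it therefore suffices in both cases to show that
$B+\eps I$ has margin $\eps^c$ for a constant $c$.

The difference $B(x,z)-B(x',z)$ does not depend on $z$. So every
$x\in\overline{P_A}$ admits $z$ with $B(x,z)\succ-\frac\eps2I$. By compactness of
$\overline{P_A}$,
\[
\rho(\eps):=\sup_{x\in\overline{P_A}}\ \min\{|z|:B(x,z)\succeq-\tfrac\eps2I\}
\]
is finite. The function $\rho$ is semialgebraic and nonincreasing. Hence
$\rho(\eps)\le\eps^{-c}$ on $(0,\frac12]$ for some $c$
\cite[Proposition 2.6.1]{BCR}. After enlarging $c$, this gives the margin.

For the converse, $S_{B+I}$ has the same recession cone as $S_B$, so it is compact.
For $x\in P_A$, take lifts for $B+\eps I$ and pass to a limit point as $\eps\to0$.
\end{proof}

\begin{exm}\label{ex:disc}
Let
\[
A=\begin{bmatrix}1+x_1&x_2\\x_2&1-x_1\end{bmatrix},\qquad
B=\diag\left(z-x_1,\ z+x_1,\ \begin{bmatrix}1+z&x_2\\x_2&1-z\end{bmatrix}\right).
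\]
Both $P_A$ and $P_B$ are the unit disc. On the unit circle, $B+\eps I\succeq0$
implies
\[
|x_1|-\eps\le z\le\sqrt{x_1^2+2\eps+\eps^2}\le|x_1|+2\sqrt\eps.
\]
Given a certificate \eqref{eq:cert} of degree $D$, substitute
$x=(2u,1-u^2)/(1+u^2)$. Then $\frac12(1+u^2)p_1/p_0$ is a rational function of
degree at most $2D+2$, and it is within $2\sqrt\eps$ of $|u|$ on $[-1,1]$.
Theorem~\ref{thm:abs} gives $D=\Omega(\log^2(1/\eps))$. So the order in
Theorem~\ref{thm:drop} is optimal. The same argument shows that no rational lift
exists for $\eps=0$.

For a lifting polynomial, average $p_1(x_1,\pm x_2)$ and substitute
$x_2^2=1-x_1^2$. The result is a polynomial of degree at most $D$ within
$2\sqrt\eps$ of $|x_1|$. Thus \eqref{eq:KN} needs $D=\Omega(\eps^{-1/2})$ here.
\end{exm}

\section{Conclusions and discussion}\label{sec:con}

A common denominator keeps the search for a lifted certificate semidefinite.
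It lowers the worst-case degree from $\Omega(1/\eps)$ to $\Theta(\log^2(1/\eps))$.
For fixed $G$, $s$, $t$ and $d$, the semidefinite program therefore has size
polylogarithmic in $1/\eps$. With localizing matrices added, this remains true
without any convexity in the lifting variables.

\subsection{Scalar inequalities}

Systems of scalar inequalities $g_i(x,y)\ge0$ and $q_j(x,z)\ge0$ correspond to
diagonal $G$ and $Q$. In this case the $q_j$ themselves can replace the leading
principal minors in $L_\kappa$, and the proof of Proposition~\ref{prop:mom} is
unchanged. Moreover, $\QM_1(\widehat G)$ is the preordering generated by the $g_i$.

\subsection{Some open questions}

The bounds above are sharp in $\eps$ only. The proof relies on
Theorem~\ref{thm:formal} and gives no value for the constant.

\begin{ques}
How does the constant in Theorem~\ref{thm:lin} grow with $s$, $t$ and $d$?
\end{ques}

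The order $\kappa_0$ taken from \cite{LPR} is a tower of exponentials. Outside the
cases of Remark~\ref{rem:small}, this makes Theorem~\ref{thm:nonlin} impractical
as it stands.

\begin{ques}
For which other classes of $Q$ does Proposition~\ref{prop:mom}(a) hold with
$\kappa$ close to $d$?
\end{ques}

\end{document}
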